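# Asynchronous Decentralised ADMM for Nonconvex Problems: Exact Penalty Threshold, Optimal Rate and Arbitrary Regularisers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonconvex optimisation over a network in which randomly chosen subgraphs, possibly a single edge, wake up and perform ADMM updates. We prove convergence under every i.i.d. activation law and show that the required penalty is governed by the spectral gap $\lambda$. On a large ring with a fraction $p$ of the edges active, the threshold is $(1+o(1))\,\ell/((2-p)\lambda)$, where $\ell$ measures nonconvexity. Sparse activation is therefore more stable than full activation. We then show that one rarely activated singleton subgraph per agent gives the complexity $O(\sqrt{L\ell}\,\Delta/(p\sqrt\lambda\,\epsilon^2))$ for $L$-smooth problems with initial gap $\Delta$, and we prove a matching lower bound. A variant converges to exact stationary points for any lower semicontinuous regulariser, including the $\ell_0$ norm.

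## I. Introduction

A network of $n\ge2$ agents, with no central node and no common clock, is to solve

$$\min_{x\in\mathbb R^d}\ F(x):=f(x)+g(x),\qquad f:=\sum_{i=1}^n f_i. \tag{1}$$

Agent $i$ knows only its smooth, possibly nonconvex loss $f_i$ and the regulariser $g$.

*Example 1.* In robust regression, $f_i$ applies a bounded smooth loss to the residuals of agent $i$, and $g=0$.

*Example 2.* In sparse principal component analysis, $f_i(x)=-\|P_ix\|^2$, and $g$ combines a norm constraint with an $\ell_1$ or $\ell_0$ penalty. With $\ell_0$, the proximal map of $g$ is discontinuous.

Mafakheri, Manton and Shames [1] cover the network with subgraphs and let a random set of them perform an ADMM update at each iteration. Their network result treats $g=0$, requires more than half of the variables to be updated at once, and gives no rate. This leaves three questions. Does the method work when one edge wakes up at a time? Does asynchrony increase the communication needed? Can regularisers such as $\ell_0$ be handled? We answer all three.

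**Related Works.** The subgraph algorithm originates with Iutzeler et al. [2] for convex problems; lossy networks are treated in [3]. In the synchronous nonconvex case, decentralised ADMM is an instance of Prox-PDA [4], as observed in [5], and converges for a large graph-dependent penalty. The optimal synchronous communication complexity is of order $\lambda^{-1/2}L\Delta\epsilon^{-2}$ [6], and the methods of [5], [6] approach it through synchronised Chebyshev inner loops.

Among asynchronous methods, that of [7] allows convex $g$, and also delays, which we do not model. It is not known to have optimal network dependence. The method of [8] accelerates gossip, but its bound contains an $\epsilon^{-4}$ term when the $f_i$ differ. For $\ell_0$ regularisation, Prox-DGD with a constant step solves only a penalised problem [9]. Table I gives a summary.

We borrow several tools: slowly moving proximal centres [10], random refreshes in place of an outer loop [11], incremental majorisation and its merit function [12], [13], and an energy with a cross term, as in hypocoercivity [14]. The lower bound adapts the chain function of [15] and splits it between distant agents as in [16], [6].

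*Table I. Decentralised methods for nonconvex problems.*

| Method | Activation | $g$ | Guarantee or communications per edge |
|---|---|---|---|
| [5] | synchronous | $0$ | $O(\lambda^{-1/2}L\epsilon^{-2})$ |
| [7] | bounded delays | convex | $O(\epsilon^{-2})$ |
| [8] | single edge | $0$ | $O(\epsilon^{-4})$ |
| [1] | more than half | $0$ | asymptotic (see Remark IV.5) |
| Algorithm 1 | any i.i.d. law | $0$ | $O(\epsilon^{-2})$ |
| Algorithm 2 (P) | any, equal rates | $0$ | $O(\lambda^{-1/2}\sqrt{L\ell}\,\epsilon^{-2})$, optimal |
| Algorithm 2 (C) | any, equal rates | convex | $O(\lambda^{-1/2}L\epsilon^{-2})$, optimal |
| Algorithm 2 (N) | any i.i.d. law | arbitrary | $O(\epsilon^{-2})$ |

**Our Contribution.**

- The algorithm of [1] converges under every activation law, with a penalty that can be chosen without knowing the law (Theorem IV.2). We determine the asymptotically exact penalty threshold (Theorem IV.4).
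- Adding rarely activated singletons gives a single-loop asynchronous method with optimal complexity and no logarithmic factors (Theorems IV.6 and V.1). The upper bound also covers unequal rates.
- We obtain what is, to our knowledge, the first leaderless gossip method with constant parameters that reaches exact stationarity for an arbitrary closed regulariser (Theorem IV.6, rule (N)).

**Organisation.** Section II fixes notation and Section III presents the algorithms. Section IV proves the convergence results, Section V proves the lower bound, and Section VI concludes.

## II. Notations and Preliminaries

For $x=(x_1,\dots,x_n)$ and positive weights $w$, let $\|x\|_w^2=\sum_iw_i\|x_i\|^2$ and $\|x\|_{1/w}^2=\sum_i\|x_i\|^2/w_i$. A vector $c\in\mathbb R^d$ is identified with a stack of its copies, and $wc=(w_ic)_i$. The Fréchet subdifferential is $\partial F$.

A superscript $+$ marks the next iterate. The *drift* $\mathbb DV$ is the expectation of $V^+-V$ given the current state. Within one iteration, $\mathbb E$ is conditional in the same way. If $V,J\ge0$ and $\mathbb DV\le-J$, then $\sum_k\mathbb EJ^k\le V^0$, so $J^k\to0$ almost surely.

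**Assumption II.1** (with weights $w$ and constants $0<\ell\le L$). Each $\nabla f_i$ is $Lw_i$-Lipschitz, and $f_i+\frac{\ell w_i}2\|\cdot\|^2$ is convex. The function $g$ is proper and lower semicontinuous, and $F^*:=\inf F>-\infty$.

One may always take $\ell=L$.

## III. Algorithm Development

### A. The asynchronous algorithm

Let $\mathcal V_1,\dots,\mathcal V_m$ be the vertex sets of connected subgraphs, with singletons allowed. We assume that any two agents are joined by a chain of overlapping sets. Put $\mathcal N_i=\{j:i\in\mathcal V_j\}$, $b_i=|\mathcal N_i|$ and $N=\sum_ib_i$. Sums $\sum_{(j,i)}$ run over all pairs with $i\in\mathcal V_j$, and $x_{[j]}$ is the mean of $x_i$ over $\mathcal V_j$.

**Assumption III.1.** The active sets $\mathcal S^k\subseteq\{1,\dots,m\}$ are i.i.d., and $p_j:=\mathbb P(j\in\mathcal S^k)>0$ for every $j$.

This includes independent Poisson clocks, for which $|\mathcal S^k|=1$.

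**Algorithm 1.** Subgraph $j$ has a penalty $\beta_j>0$, a vector $z_j$, and multipliers $y_{ji}$ with $\sum_{i\in\mathcal V_j}y_{ji}=0$. Let $q_i=\sum_{j\in\mathcal N_i}y_{ji}$ and $\phi_i=f_i$, and define

$$x_i=\arg\min_u\ \phi_i(u)+\langle q_i,u\rangle+\sum_{j\in\mathcal N_i}\frac{\beta_j}2\|u-z_j\|^2. \tag{2}$$

At iteration $k$, each $j\in\mathcal S^k$ performs

$$z_j^+=x_{[j]},\qquad y_{ji}^+=y_{ji}+\beta_j(x_i-x_{[j]})\quad(i\in\mathcal V_j). \tag{3}$$

The other subgraphs keep their variables.

For $\beta_j\equiv\beta$ this is the algorithm of [1], [2], whose multipliers have zero block sums after their first update. An agent computes $x_i$ only when it is active.

Two network constants appear below. With $\bar x=N^{-1}\sum_ib_ix_i$, the spectral gap $\lambda\in(0,1]$ is the best constant in

$$\sum_{(j,i)}\|x_i-x_{[j]}\|^2\ge\lambda\|x-\bar x\|_b^2. \tag{4}$$

Next, put $a_j=\beta_j/p_j$, $\mu_i=\sum_{j\in\mathcal N_i}a_j$, $M=\sum_i\mu_i$ and $\underline p=\min_jp_j$. Let $\omega$ be the largest number in $(0,\underline p]$ such that

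$$\langle x,Kx\rangle:=\sum_{(j,i)}\beta_jp_j\|x_i-x_{[j]}\|^2\ge\omega^2\min_c\|x-c\|_\mu^2\quad\text{for all }x. \tag{5}$$

Rescaling all penalties leaves $\omega$ unchanged. Equal penalties and $p_j\equiv p$ give $\omega=p\sqrt\lambda$. A ring covered by its edges has $\lambda=\sin^2(\pi/n)$.

### B. The anchored algorithm

By (2) and (3), the average $\xi=M^{-1}\sum_{(j,i)}a_jz_j$ has drift $-M^{-1}\sum_i\nabla f_i(x_i)$. Large penalties thus mean short steps. To allow smaller penalties, we give each agent an *anchor* $v_i$ that it refreshes rarely.

Let $w_i=\mu_i/M$, let Assumption II.1 hold with these weights, and put $\rho=2\ell$. Each rule below specifies a local model $\phi_i(\cdot;v_i)$ and a candidate anchor $v_i'$.

- **(P)** For $g=0$, take $\phi_i(u;v)=f_i(u)+\frac{\rho w_i}2\|u-v\|^2$ and $v_i'=x_i$.
- **(C)** For convex $g$, set $\ell=L$ and take
$$\phi_i(u;v)=f_i(v)+\langle\nabla f_i(v),u-v\rangle+\tfrac{\rho w_i}2\|u-v\|^2,\qquad v_i'=\mathrm{Prox}_{g/\rho}(x_i).$$
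- **(N)** For arbitrary $g$, set $\ell=L$, use the model of (C), and take
$$v_i'\in\arg\min_u\ g(u)+\tfrac\rho2\|u-x_i\|^2-\tfrac{\rho w_i}8\|u-v_i\|^2.$$

**Algorithm 2.** Start from $z_j=v_i=v^0\in\operatorname{dom}g$ and $y=0$. Run (2)–(3) with $\phi_i=\phi_i(\cdot;v_i)$. In the same iteration, each agent in a random set $\mathcal A^k$ sets $v_i^+=v_i'$. The pairs $(\mathcal S^k,\mathcal A^k)$ are i.i.d., with $\mathbb P(i\in\mathcal A^k)=\alpha$ for every $i$. Under (N) we require $|\mathcal A^k|\le1$.

*Remark III.2.* Rule (P) is Algorithm 1 on a cover enlarged by the singletons $\{i\}$, with penalties $\rho w_i$ and probability $\alpha$. Rule (N) is one proximal step of $g$ at a slightly extrapolated point. Its minimum is attained because $g\ge F^*-f$. The negative term prevents an agent from resting at one of several tied minimisers, and refreshing one agent at a time prevents two agents from swapping minimisers.

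## IV. Convergence Analysis

### A. Two drift estimates

For $q$ with $\sum_iq_i=0$, define $\|q\|_*=\max\{\langle q,\varphi\rangle:\langle\varphi,K\varphi\rangle\le1\}$. Let $\psi[q]$ solve $K\psi=q$ with $\sum_i\mu_i\psi_i=0$. Then $\|q\|_*^2=\langle q,\psi[q]\rangle$, and (5) gives

$$\|\psi[q]\|_\mu\le\|q\|_*/\omega,\qquad\|q\|_*\le\|q+\mu c\|_{1/\mu}/\omega\quad(c\in\mathbb R^d). \tag{6}$$

Fix a *reference* $(\eta,q^*)$ with $\eta\in\mathbb R^d$ and $\sum_iq_i^*=0$. Let $e=(z-\eta,q-q^*)$, $Y=\|q-q^*\|_*$ and $\psi=\psi[q-q^*]$. Define the energy, the cross term and the residual by

$$E=\|e\|^2:=\sum_{(j,i)}a_j\|z_j-\eta\|^2+Y^2,\qquad C=\sum_{(j,i)}a_j\langle z_j-\eta,\psi_i\rangle,\qquad R=\sum_{(j,i)}\beta_j\|x_i-z_j\|^2.$$

With $\gamma_i=\nabla\phi_i(x_i)+q_i^*$, the optimality condition of (2) reads

$$q_i-q_i^*=-\gamma_i-\sum_{j\in\mathcal N_i}\beta_j(x_i-z_j). \tag{7}$$

**Lemma IV.1.** Keep the reference fixed, and let $\tilde x$ be $x$ minus its $\mu$-weighted mean.

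(i) $\mathbb E\|e^+-e\|^2\le R$ and $\mathbb DE\le-R-2\langle x-\eta,\gamma\rangle$.

(ii) $C$ does not depend on $\eta$, and $|C|\le E/(2\omega)$. For $t\in(0,1]$ and $c\in\mathbb R^d$,

$$\big|\mathbb DC+Y^2-\|\tilde x\|_\mu^2\big|\le t\big(Y^2+\|\tilde x\|_\mu^2\big)+\frac1t\Big(\frac{\|\gamma-\mu c\|_{1/\mu}^2}{\omega^2}+\frac{2R}\omega\Big).$$

*Proof.* (i) By Cauchy–Schwarz,

$$\|q^+-q\|_*^2\le\sum_{j\in\mathcal S}a_j\sum_{i\in\mathcal V_j}\|x_i-x_{[j]}\|^2. \tag{8}$$

Hence $\mathbb E\|e^+-e\|^2\le\sum_{(j,i)}\beta_j(\|x_{[j]}-z_j\|^2+\|x_i-x_{[j]}\|^2)=R$. Since $\mathbb Dq=Kx$, equation (7) gives

$$\langle e,\mathbb De\rangle=\sum_{(j,i)}\beta_j\langle z_j-\eta,x_i-z_j\rangle+\langle q-q^*,x-\eta\rangle=-R-\langle x-\eta,\gamma\rangle.$$

Expanding $\|e^+\|^2$ proves (i).

(ii) The first two claims follow from $\sum_i\mu_i\psi_i=0$ and (6). Since $\mathbb D\psi=\tilde x$,

$$\mathbb DC=\sum_{(j,i)}\beta_j\langle x_{[j]}-z_j,\psi_i\rangle+\sum_{(j,i)}a_j\langle z_j-\eta,\tilde x_i\rangle+\mathbb E\,C(e^+-e).$$

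By (7), the first sum equals $-Y^2-\langle\gamma-\mu c,\psi\rangle-\sum_{(j,i)}\beta_j\langle x_i-x_{[j]},\psi_i-\psi_{[j]}\rangle$. The second equals $\|\tilde x\|_\mu^2+\sum_{(j,i)}a_j\langle z_j-x_i,\tilde x_i\rangle$. As $a_j\le\beta_j/\omega$, the quantity to be bounded is at most

$$Y\|\gamma-\mu c\|_{1/\mu}/\omega+(Y+\|\tilde x\|_\mu)\sqrt{R/\omega}+R/(2\omega).$$

Young's inequality finishes the proof. ∎

### B. Convergence of Algorithm 1

In this subsection and the next, $g=0$, $\beta_j\equiv\beta$, and Assumption II.1 holds with weights $b_i$. We say that Algorithm 1 *converges* if, from every initial point,

$$\sum_{k\ge0}\mathbb E\Big[\|\nabla f(\bar x^k)\|^2+\max_i\|x_i^k-\bar x^k\|^2\Big]<\infty. \tag{9}$$

This gives an $O(1/k)$ rate for the running average. It also implies that, almost surely, every limit point is consensual and stationary.

Let $\bar p=N/\sum_{(j,i)}p_j^{-1}$ and $h=\bar p/\underline p$. Then $1\le h\le N$, and $h=1$ for equal rates.

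**Theorem IV.2.** Algorithm 1 converges if $\beta\ge100hL/\lambda$. In particular, $\beta\ge100NL/\lambda$ suffices for every activation law.

Dividing $f$ and $y$ by $\beta$, we may assume $\beta=1$. In the proofs, $L$ and $\ell$ then stand for $L/\beta$ and $\ell/\beta$. Given $\eta$, take $q_i^*=\frac{b_i}N\nabla f(\eta)-\nabla f_i(\eta)$ and set

$$X=\|x-\bar x\|_b,\quad U=\sqrt N\|\bar x-\eta\|,\quad J=R+LU^2,\quad\delta_i=\nabla f_i(x_i)-\nabla f_i(\eta).$$

Then $\gamma=\delta+b\nabla f(\eta)/N$, and

$$X^2\le R/\lambda,\qquad\|\delta\|_{1/b}^2\le L^2(U^2+X^2)\le\max\{L,L^2/\lambda\}J, \tag{10}$$

$$-2\langle x-\eta,\gamma\rangle\le2\ell(U^2+X^2)-2\langle\nabla f(\eta),\bar x-\eta\rangle. \tag{11}$$

Also $E=M\|\xi-\eta\|^2+\tilde E$, where $\tilde E=\|(z-\xi,q-q^*)\|^2$. The next lemma lets $\eta$ follow $\bar x$ slowly. This motion exists only in the analysis.

**Lemma IV.3.** Suppose $L\le1/5$ and $L^2\le\lambda$. Let $V=M\|\xi-\eta\|^2+\tilde V$, where $\tilde V$ is a quadratic form in $(z-\xi,q-q^*)$ with $0\le\tilde V\le2\tilde E$. Suppose that, for every state and every fixed $\eta$,

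$$\mathbb DV\le-2\langle\nabla f(\eta),\bar x-\eta\rangle+3LU^2-\sigma R, \tag{12}$$

where $1\ge\sigma>\sigma_0:=4\sqrt{Lh}+4\sqrt{L(h-1)/\lambda}+68hL^{3/2}/\lambda$. Then Algorithm 1 converges.

*Proof.* Let $\tau=4L\bar p\le4/5$, so that $\tau M=4LN$. After each iteration, move the reference to $\eta^+=\eta+\tau(\bar x-\eta)$. We bound the three effects of this move on

$$\Phi=\tfrac2\tau\big(f(\eta)-F^*\big)+V\ge0.$$

*Objective.* By smoothness, the first term increases by at most $2\langle\nabla f(\eta),\bar x-\eta\rangle+\tau LU^2$.

*Average.* Each $z_j^+$ is $z_j$ or $x_{[j]}$, so $\sum_{(j,i)}\|z_j^+-x_i\|^2\le R$. Over the pairs $(j,i)$, the numbers $\bar p/p_j\le h$ have mean $1$ and mean square at most $h$. The identity

$$N(\xi^+-\bar x)=\sum_{(j,i)}\frac{\bar p}{p_j}(z_j^+-x_i)+\sum_{(j,i)}\Big(\frac{\bar p}{p_j}-1\Big)(x_i-\bar x)$$

therefore gives $\sqrt N\|\xi^+-\bar x\|\le(\sqrt h+\sqrt{(h-1)/\lambda})\sqrt R$. The term $M\|\xi^+-\eta\|^2$ increases by at most

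$$-4L(2-\tau)U^2+8LU\sqrt N\|\xi^+-\bar x\|\le-4L(2-\tau)U^2+4\big(\sqrt{Lh}+\sqrt{L(h-1)/\lambda}\big)J.$$

*Multipliers.* By (4), $\|q\|_*^2\le\|q+bc\|_{1/b}^2/(\lambda\underline p)$ for every zero-sum $q$ and every $c$. Together with (7), (8) and (10), this gives $(Y^+)^2\le9J/(\lambda\underline p)$ before the move. Moreover,

$$\sum_{(j,i)}a_j\|z_j^+-\xi^+\|^2\le(\sqrt R+X)^2/\underline p\le4J/(\lambda\underline p).$$

Hence $\tilde E^+\le13J/(\lambda\underline p)$. The move changes $q^*$ by at most $\tau\sqrt{LJ/(\lambda\underline p)}$ in the norm $\|\cdot\|_*$. So $\tilde V$ increases by at most

$$2(2\sqrt{13}+1)\,\tau\sqrt L\,J/(\lambda\underline p)\le68hL^{3/2}J/\lambda.$$

Add these three bounds to (12). The gradient terms cancel, and the explicit coefficient of $U^2$ is $-5L(1-\tau)\le-L$. Thus $\mathbb D\Phi\le-(\sigma-\sigma_0)J$, and $\sum_k\mathbb ER^k<\infty$. Summing (7) over $i$ gives $\|\sum_i\nabla f_i(x_i)\|^2\le NR$. With $X^2\le R/\lambda$ and smoothness, this proves (9). ∎

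*Proof of Theorem IV.2.* Here $L\le\lambda/(100h)$, so $\sigma_0\le0.4+0.4+0.068$. By Lemma IV.1(i), (10) and (11), the choice $V=E$ satisfies (12) with $\sigma=0.98$. ∎

### C. The exact penalty threshold

**Theorem IV.4.** Fix $L/\ell$ and $\kappa\in(0,1)$. There is $\lambda_0>0$, depending only on these two numbers, such that the following hold whenever $\lambda\le\lambda_0$ and $p_j\equiv p$.

(i) For every cover and every such activation law, Algorithm 1 converges if $(1-\kappa)\beta\ge\ell/\lambda$. If $\beta\le\ell/\lambda$ and $p=1$, some instance has a bounded trajectory with a non-consensual limit point.

(ii) Consider a ring covered by its edges. Let the edges be activated independently, or let $\mathcal S^k$ be a uniform subset of fixed size. Algorithm 1 converges if

$$(1-\kappa)\beta\ge\frac\ell{(2-p)\lambda}.$$

If $\beta<\ell/((2-p)\lambda)$, there are quadratic $f_i$ with a strongly convex sum, and an initial point, for which $\mathbb E\max_i\|x_i^k-\bar x^k\|$ is unbounded.

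Asymptotically, then, full activation is the worst case on every network. On a ring, waking one edge at a time halves the required penalty.

*Proof.* Normalise $\beta=1$. Let $c_0=1$ in (i) and $c_0=2-p$ in (ii). In Steps 1–3 we assume $\ell\le(1-\kappa)c_0\lambda$, and $O(\cdot)$ hides constants depending only on $L/\ell$. Then $L=O(\lambda)$, $\sigma_0=O(\sqrt\lambda)$ and $\|\delta\|_{1/b}^2=O(\lambda)J$. Put $\hat Y=\sqrt p\,Y$.

*Step 1: slow modes.* We work with arrays indexed by the pairs $(j,i)$. Let $(\mathcal Tx)_{ji}=x_i$, let $P$ replace each block by its mean, and let $Q=I-P$. Then $Pz=z$, $Py=0$ and $q=\mathcal T^\top y$. The array $r=P(\mathcal Tx-z)-Q\mathcal Tx$ satisfies $\|r\|^2=R$.

The operator $\mathcal L=\operatorname{diag}(b)^{-1}\mathcal T^\top Q\mathcal T$ is self-adjoint for $\|\cdot\|_b$, and its least positive eigenvalue is $\lambda$. Let $\mathcal U$ be the span of its eigenvectors with eigenvalue at most $\sqrt\lambda$. Split $\varphi=\varphi_{\rm lo}+\varphi_{\rm hi}$ orthogonally, with $\varphi_{\rm lo}\in\mathcal U$. Then $\|\varphi_{\rm hi}\|_b\le\lambda^{-1/4}\|Q\mathcal T\varphi\|$.

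Let $\Pi$ be the orthogonal projection onto $P\mathcal T\mathcal U+Q\mathcal T\mathcal U$. It commutes with $P$. Also $\Pi\mathcal T\varphi=\mathcal T\varphi_{\rm lo}$, because $\mathcal T\varphi_{\rm hi}$ is orthogonal to both $\mathcal T\mathcal U$ and $Q\mathcal T\mathcal U$. We claim that

$$\lambda(X^2+\hat Y^2)\le\|\Pi r\|^2+O(\lambda^{1/4})J. \tag{13}$$

First, $\lambda X^2\le\|Q\mathcal Tx_{\rm lo}\|^2+\lambda\|x_{\rm hi}\|_b^2\le\|\Pi Qr\|^2+\sqrt\lambda R$. Second, $\hat Y=\langle q-q^*,\varphi\rangle$ for some $\varphi$ with $\bar\varphi=0$ and $\|Q\mathcal T\varphi\|=1$. By (7),

$$\begin{aligned}\hat Y&=-\langle\delta,\varphi\rangle-\langle Pr,\mathcal T\varphi\rangle+\langle Qr,Q\mathcal T\varphi\rangle\\&\le\lambda^{-1/2}\big(\|\delta\|_{1/b}+\|\Pi Pr\|\big)+(\lambda^{-1/4}+1)\sqrt R.\end{aligned}$$

Thus $\lambda\hat Y^2\le\|\Pi Pr\|^2+O(\lambda^{1/4})J$, which proves (13).

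*Step 2: energy of the slow modes.* We find a quadratic form $E'=M\|\xi-\eta\|^2+\tilde E'$, with $0\le\tilde E'\le\tilde E$, such that

$$\mathbb DE'\le-c_0\|\Pi r\|^2-2\langle x-\eta,\gamma\rangle+O(\lambda^{1/4})J. \tag{14}$$

In case (i), take $E'=E$ and use Lemma IV.1(i).

In case (ii), choose $y^*$ with $Py^*=0$ and $\mathcal T^\top y^*=q^*$. Put $s=z-\eta-(y-y^*)$ and $E'=\|\Pi s\|^2/p$. This has the required form, since $\Pi$ fixes constants and $\langle y-y^*,Q\mathcal T\varphi\rangle=\langle q-q^*,\varphi\rangle$.

The iteration is $s^+=s+\sum_{j\in\mathcal S}r_j$, where $r_j$ is block $j$ of $r$ padded with zeros. With $u=\mathcal T(x-\eta)$, we have $r=P(u-s)-Qu$ and $\mathcal T^\top(s-u)=\gamma$. Consequently,

$$\langle\Pi s,\Pi r\rangle+\|\Pi r\|^2=\langle\Pi u,u-s\rangle=-\langle x-\eta,\gamma\rangle+\langle x_{\rm hi},\delta\rangle.$$

The last term is $O(\lambda^{1/4})J$.

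For both activation laws, the covariance matrix of the activation indicators has norm at most $p$. Hence

$$\mathbb E\|\Pi(s^+-s)\|^2\le p^2\|\Pi r\|^2+p\sum_j\|\Pi r_j\|^2.$$

The projection $\Pi$ acts separately on the $d$ coordinates, so we bound its diagonal blocks for $d=1$. The eigenvalues of $\mathcal L$ are $\sin^2(\pi t/n)$ for $0\le t<n$, so $\operatorname{rank}\Pi=O(n\lambda^{1/4})$. By rotational symmetry, each of the $n$ diagonal blocks has trace $O(\lambda^{1/4})$. Therefore $\sum_j\|\Pi r_j\|^2=O(\lambda^{1/4})R$, and (14) follows.

*Step 3: convergence.* Apply Lemma IV.1(ii) with $t=\lambda^{1/4}$, $\mu=b/p$, $\omega=p\sqrt\lambda$ and $\gamma-\mu c=\delta$. Since $\lambda(X^2+\hat Y^2)=O(J)$ by (13), we obtain

$$\ell p\,\mathbb DC=\ell(X^2-\hat Y^2)+O(\lambda^{1/4})J,\qquad|\ell pC|=O(\sqrt\lambda)\tilde E.$$

Let $V=\kappa E+(1-\kappa)E'-\ell pC$. By Lemma IV.1(i), (11), (13) and (14),

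$$\begin{aligned}\mathbb DV\le{}&-2\langle\nabla f(\eta),\bar x-\eta\rangle+2LU^2-\kappa R\\&+\big[\ell-(1-\kappa)c_0\lambda\big](X^2+\hat Y^2)+O(\lambda^{1/4})J.\end{aligned}$$

The bracket is nonpositive. For small $\lambda$, Lemma IV.3 applies with $\sigma=\kappa/2$.

*Step 4: counterexamples.* Take $\lambda_0<1/2$, and let $\mathcal L\varphi=\lambda\varphi$. Suppose that $\nabla f_i(\chi\varphi_i)=-tb_i\chi\varphi_i$ for scalars $\chi$, where $0<t<1$. At the state $z=\zeta P\mathcal T\varphi$, $y=(\vartheta/\lambda)Q\mathcal T\varphi$, equation (2) gives $x=\chi\varphi$ with

$$(1-t)\chi=(1-\lambda)\zeta-\vartheta.$$

The expected next state has the same form, with $\zeta^+=\zeta+p(\chi-\zeta)$ and $\vartheta^+=\vartheta+p\lambda\chi$. The matrix $A$ of this recursion satisfies

$$\det A=1+p\,\frac{t-(2-p)\lambda}{1-t},\qquad\operatorname{tr}A=2+p\,\frac{t-2\lambda}{1-t}.$$

If $\chi^k$ is bounded, or tends to zero, then the same is true of $(\zeta^k,\vartheta^k)$.

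For (i), take $d=1$ and $t=\lambda\le\ell$. Let $f_i(x)=-b_i\lambda x^2/2$ on $[-1,1]$, extended as a $C^1$ function with second derivative $b_i\lambda$ outside. Then $f$ is coercive, $\det A=1$ and $|\operatorname{tr}A|<2$. So $A$ is conjugate to a rotation. A small nonzero trajectory stays in the quadratic region, and $\chi^k\not\to0$.

For (ii), take $d=2$ and $(2-p)\lambda<t<\min\{1,\ell\}$. Put

$$\varphi_i=\big(\cos\tfrac{2\pi i}n,\sin\tfrac{2\pi i}n\big),\qquad f_i(x)=L\|x\|^2-(L+t)\langle\varphi_i,x\rangle^2.$$

Then $\nabla^2f=n(L-t)I\succ0$. The iteration is linear, so the expected state follows $A$. Since $\det A>1$, some trajectory has $\chi^k$ unbounded. ∎

*Remark IV.5.* The sufficient condition in [1] contains no spectral quantity. It is derived assuming smoothness of $s\mapsto\inf\{\sum_if_i(x_i):\mathcal Tx=s\}$, which is infinite off a proper subspace whenever subgraphs overlap. Part (i) shows that no graph-independent lower bound on $\beta$ can suffice, even under full activation.

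### D. Convergence of Algorithm 2

We return to the setting of Section III-B. Stationarity and consensus are measured together by

$$\mathcal G(v)=\inf_u\Big\{\operatorname{dist}^2(0,\partial F(u))+\ell^2\|v-u\|_w^2\Big\}.$$

The initial gap is $\Delta=F(v^0)-F^*+\ell^{-1}\sum_i\|\nabla f_i(v^0)\|^2/w_i$.

**Theorem IV.6.** Scale the penalties so that $M=4\sqrt{L\ell}/\omega$. Let $\Gamma=1$ under (P) and (C), and $\Gamma=12/\min_iw_i^2$ under (N). If

$$0<\alpha\le\frac{\omega\sqrt{\ell/L}}{2\cdot10^4\,\Gamma},\qquad\text{then}\qquad\sum_{k\ge0}\mathbb E\,\mathcal G(v^k)\le\frac{60\,\ell\Delta}\alpha.$$

Almost surely, the disagreement between anchors tends to zero, and every limit point $v^*$ satisfies $0\in\partial F(v^*)$.

With the largest admissible $\alpha$, the running average of $\mathbb E\mathcal G$ is at most $\epsilon^2$ after

$$O\big(\Gamma\sqrt{L\ell}\,\Delta/(\omega\epsilon^2)\big) \tag{15}$$

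iterations. For equal penalties and rates, each subgraph is active $O(\Gamma\sqrt{L\ell/\lambda}\,\Delta/\epsilon^2)$ times in expectation, whatever the value of $p$. Under (C) and (N), an agent evaluates $\nabla f_i$ and the proximal map only at its refreshes. Their expected number is $O(L\Delta/\epsilon^2)$ on every network.

The proof uses two lemmas. The first shows that ADMM tracks the minimiser $\hat x$ of $\sum_i\phi_i(\cdot;v_i)$. Take the reference $\eta=\hat x$, $q_i^*=-\nabla\phi_i(\hat x;v_i)$, which changes with the anchors. Put

$$\theta=\rho/M=\tfrac\omega2\sqrt{\ell/L},\qquad H=E+\tfrac\theta8C.$$

Lemma IV.1(ii) gives $|H-E|\le E/16$.

**Lemma IV.7.** If $\alpha\le\theta/64$, then, including the change of reference,

$$\mathbb DH/M\le-\tfrac{3\theta}{16}\|x-\hat x\|_w^2+135\,\alpha\|v'-v\|_w^2.$$

Moreover, $H^0/M\le13\rho^{-2}\sum_i\|\nabla f_i(v^0)\|^2/w_i$.

*Proof.* First fix the reference, and write $X=\|x-\hat x\|_\mu$. Each $\phi_i$ is strongly convex with modulus $\ell w_i=\theta\mu_i/2$. Its gradient is Lipschitz with constant at most $8Lw_i=\omega^2\mu_i/\theta$. Strong monotonicity and cocoercivity give

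$$2\langle x-\hat x,\gamma\rangle\ge\tfrac\theta2X^2+\tfrac\theta{\omega^2}\|\gamma\|_{1/\mu}^2.$$

Apply Lemma IV.1 with $t=1/2$ and $c=0$, and then use $E\le2R/\omega+2X^2+Y^2$. The drift of $H$ with fixed reference is at most

$$-\tfrac12R-\tfrac{5\theta}{16}X^2-\tfrac\theta{16}Y^2\le-\tfrac38R-\tfrac{3\theta}{16}X^2-\tfrac\theta{16}E. \tag{16}$$

A refresh of agent $i$ subtracts a constant vector $\rho w_ic_i$ from $\nabla\phi_i$, where $\|c_i\|\le\frac32\|v_i'-v_i\|$. Let $t_i=c_i$ for $i\in\mathcal A$ and $t_i=0$ otherwise. Put $\bar t=\sum_iw_it_i$ and $W=\|c\|_\mu$.

Let $o_i=\nabla\phi_i(\hat x^+;v_i)-\nabla\phi_i(\hat x;v_i)$. Optimality gives $\sum_io_i=\rho\bar t$. Strong convexity then gives $\|\hat x^+-\hat x\|\le2\|\bar t\|$, and cocoercivity gives $\|o\|_{1/\mu}^2\le2\omega^2M\|\bar t\|^2$. The reference moves by $\delta=\delta_1+\delta_2$, where

$$\delta_1=\big(0,\,(\rho w_i(t_i-\bar t))_i\big),\qquad\delta_2=\big(\hat x^+-\hat x,\ \rho w\bar t-o\big).$$

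By (6),

$$\|\delta_1\|\le\|t\|_\mu,\qquad\|\delta_2\|\le\sqrt{6M}\,\|\bar t\|,\qquad\|\delta\|^2\le12\|t\|_\mu^2. \tag{17}$$

The term $\delta_1$ is linear in $t$, and $\mathbb E\|\bar t\|\le\alpha W/\sqrt M$. Therefore $\|\mathbb E\delta\|\le\sqrt{12}\,\alpha W$ and $\mathbb E\|\delta\|^2\le12\alpha W^2$.

Expand $H(e^+-\delta)$, writing $e^+=e+(e^+-e)$. By Lemma IV.1(i), the move adds in expectation at most

$$8\alpha W\sqrt E+8W\sqrt{\alpha R}+13\alpha W^2\le\tfrac\theta{16}E+\tfrac38R+60\alpha W^2.$$

Adding (16) and using $W^2\le\frac94M\|v'-v\|_w^2$ proves the drift bound.

Finally, subtracting $\nabla f_i(v^0)$ from each $\nabla\phi_i$ would make the reference equal to the initial state. Applying (17) with $t_i=\nabla f_i(v^0)/(\rho w_i)$ gives the bound on $H^0$. ∎

The second lemma shows that refreshes decrease the merit function

$$\Psi(v)=\min_u\Phi_v(u),\qquad\Phi_v(u)=g(u)+\sum_i\phi_i(u;v_i).$$

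Let $\hat v$ be a minimiser. Under all three rules, the gap $B_i(u,v)=\phi_i(u;v)-f_i(u)$ satisfies

$$\tfrac{\rho w_i}4\|u-v\|^2\le B_i(u,v)\le\tfrac{3\rho w_i}4\|u-v\|^2,\qquad\|\nabla_uB_i\|\le\tfrac{3\rho w_i}2\|u-v\|. \tag{18}$$

In particular, $\hat v$ exists and $\Psi\ge F^*$.

**Lemma IV.8.** Under each rule,

$$\mathbb D\Psi\le\alpha\rho\Big(\Gamma\|x-\hat x\|_w^2-\tfrac1{12}\|v-\hat v\|_w^2-\tfrac1{12}\|v'-v\|_w^2\Big).$$

*Proof.* Under (P) we have $\hat v=\hat x$, and under (C) we have $\hat v=\mathrm{Prox}_{g/\rho}(\hat x)$. In both cases $\|v_i'-\hat v\|\le\|x_i-\hat x\|$. From $\Psi(v^+)\le\Phi_{v^+}(\hat v)$ and (18),

$$\mathbb D\Psi\le\alpha\rho\big(\tfrac34\|x-\hat x\|_w^2-\tfrac14\|v-\hat v\|_w^2\big).$$

The claim follows from $\|v'-v\|_w^2\le2\|x-\hat x\|_w^2+2\|v-\hat v\|_w^2$.

Under (N), the point $v_i'$ may be far from $\hat v$, so we evaluate the new model at $v_i'$ instead. Suppose that agent $i$ is the one that refreshes. Put $s_1=\|v_i'-v_i\|$ and $s_2=\|\hat v-v_i\|$. Up to a constant, $\Phi_v(u)=g(u)+\frac\rho2\|u-\hat x\|^2$. Comparing $v_i'$ with $\hat v$ in rule (N) gives

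$$\Phi_v(v_i')-\tfrac{\rho w_i}8s_1^2\le\Psi(v)-\tfrac{\rho w_i}8s_2^2+\rho\langle x_i-\hat x,v_i'-\hat v\rangle.$$

No other anchor changes, so $\Psi(v^+)\le\Phi_v(v_i')-B_i(v_i',v_i)$. By (18) and Young's inequality,

$$\begin{aligned}\Psi(v^+)-\Psi(v)&\le-\tfrac{\rho w_i}8(s_1^2+s_2^2)+\rho\|x_i-\hat x\|(s_1+s_2)\\&\le-\tfrac{\rho w_i}{12}(s_1^2+s_2^2)+\tfrac{12\rho}{w_i}\|x_i-\hat x\|^2.\end{aligned}$$

Multiply by $\alpha$ and sum over $i$. ∎

*Proof of Theorem IV.6.* Let $V=\Psi-F^*+\rho H/(1620M)\ge0$. Since $\Psi^0\le F(v^0)$, Lemma IV.7 gives $V^0\le\Delta$. As $\alpha\Gamma\le\theta/8640$, the two lemmas give

$$\mathbb DV\le-\tfrac{\alpha\rho}{12}\|v-\hat v\|_w^2.$$

Optimality of $\hat v$ and (18) give $\operatorname{dist}(0,\partial F(\hat v))\le\frac32\rho\|v-\hat v\|_w$. Hence $\mathcal G(v)\le\frac52\rho^2\|v-\hat v\|_w^2$, and summation proves the bound.

It also follows that $\|v^k-\hat v^k\|_w\to0$ almost surely. Under (P), limit points are stationary by continuity of $\nabla f$. Under (C) and (N), along a subsequence with limit $v^*$ we have $\hat v^k\to v^*$ and $\hat x^k\to v^*-\nabla f(v^*)/\rho$. By lower semicontinuity, $\hat v^k\in\mathrm{Prox}_{g/\rho}(\hat x^k)$ passes to the limit. Thus $v^*\in\mathrm{Prox}_{g/\rho}(v^*-\nabla f(v^*)/\rho)$, which implies $0\in\partial F(v^*)$. ∎

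## V. A Matching Lower Bound

We consider *zero-respecting* methods with unlimited local computation. Each agent has a set of known coordinates, initially empty, which supports all its vectors. It may add coordinate $t$ whenever $\partial_tf_i(u)\ne0$ for some $u$ supported on its set. In one iteration, the ends of each active edge pool the sets they held at the start of that iteration.

This class allows gradient steps and strongly convex proximal steps. It includes Algorithm 2 with $g=0$ and $v^0=0$.

**Theorem V.1.** Consider a ring with $n\ge4$, weights $w_i=1/n$, and any activation law with $p_j\equiv p$. Let $\omega=p\sin(\pi/n)$. Fix $0<\ell\le L$ and $\Delta>0$. For all sufficiently small $\epsilon$, there is an instance with $g=0$ and initial gap at most $\Delta$ on which the outputs $v^k$ of every zero-respecting method satisfy

$$\mathbb E\,\mathcal G(v^k)>\epsilon^2\quad\text{for all }k\le c\sqrt{L\ell}\,\Delta/(\omega\epsilon^2).$$

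Here $c>0$ is a universal constant.

Thus (15) is optimal under (P) and (C). For the construction, define $\Upsilon\ge0$ by $\Upsilon(0)=1$, $\Upsilon'(t)=-|t|$ for $t\le1$, and $\Upsilon'(t)=-\max\{2-t,0\}$ for $t\ge1$. For an integer $r\ge2$, let $\nu=\pi^2/r^2$ and

$$\Theta(u)=\frac12\sum_{t=0}^{T-1}(u_{t+1}-u_t)^2+\nu\sum_{t=1}^T\Upsilon(u_t),\qquad u\in\mathbb R^T,\quad u_0:=1.$$

**Lemma V.2.** If $r$ consecutive coordinates of $u$ are less than $1$, then $\|\nabla\Theta(u)\|\ge r^{-3/2}$.

*Proof.* Suppose that $G:=\|\nabla\Theta(u)\|<r^{-3/2}$. Let $u^-=\max\{-u,0\}$ and $D=\sum_t(u^-_{t+1}-u^-_t)^2$. Testing the gradient against $-u^-$ gives

$$D+\nu\|u^-\|^2\le G\|u^-\|\le G^2/\nu.$$

Hence $\max_t(u_t^-)^2\le2\sqrt D\|u^-\|\le G^2\nu^{-3/2}<1/4$.

Let $t+1,\dots,t+r$ be the first such run of coordinates, so that $u_t\ge1$. Put $\chi_s=\sin(\pi s/r)$. Summation by parts gives

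$$-\sum_{s=1}^{r-1}\chi_s\,\partial_{t+s}\Theta=\chi_1(u_t+u_{t+r})+\sum_{s=1}^{r-1}\chi_s\Big(\nu|u_{t+s}|-4\sin^2\!\big(\tfrac\pi{2r}\big)u_{t+s}\Big)\ge\frac1r.$$

Since $\|\chi\|^2=r/2$, this contradicts $G<r^{-3/2}$. ∎

*Proof of Theorem V.1.* Set

$$r=\lceil2\sqrt{L/\ell}\rceil,\quad L_0=L/40,\quad\sigma=2\epsilon r^{3/2}/L_0,\quad T=\lfloor\Delta/(2L_0\sigma^2\nu)\rfloor.$$

Then $T$ is of order $\sqrt{L\ell}\,\Delta/\epsilon^2$. Let $f(x)=L_0\sigma^2\Theta(x/\sigma)$.

Choose two arcs, each with at least $n/8$ agents, at distance at least $n/4$. The agents of the first arc share equally the $\Upsilon$ terms and the links $(t,t+1)$ with $t$ even. Those of the second share the odd links. All other agents have $f_i=0$.

Assumption II.1 holds because $8L_0(2+\nu)\le L$ and $8L_0\nu\le\ell$. The initial gap is at most $\Delta/2+O(\sigma^2)$, and hence at most $\Delta$ for small $\epsilon$.

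Suppose that every $v_i$ vanishes beyond coordinate $T/2$, and that $\ell\|v-u\|_w\le2\epsilon$. The corresponding tail of $u/\sigma$ has norm bounded independently of $\epsilon$. For small $\epsilon$, it therefore contains $r$ consecutive coordinates below $1$. Lemma V.2 gives $\|\nabla f(u)\|\ge2\epsilon$. Thus $\mathcal G(v)\ge4\epsilon^2$.

It remains to bound the speed of discovery. The highest known coordinate originates in one arc, and the next can be discovered only after it reaches the other arc. Its greatest distance from the originating arc grows by at most one per iteration. This requires one of at most two particular edges to be active, which has probability at most $2p$.

Passing coordinate $T/2$ takes at least $(T/2-1)n/4$ such advances. By Markov's inequality, this has probability at most $1/2$ when $k\le(T/2-1)n/(16p)$. For these $k$ we have $\mathbb E\mathcal G(v^k)\ge2\epsilon^2$. Since $n/p\ge2/\omega$, the theorem follows. ∎

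## VI. Conclusion

Nonconvex decentralised ADMM needs no minimum fraction of active subgraphs. Its penalty threshold is set by the spectral gap, and on rings the threshold falls as activation becomes sparser. Rarely refreshed anchors give the optimal communication complexity, so asynchrony costs only a constant factor in the worst case. Refreshing one anchor at a time also permits arbitrary closed regularisers.

The results have limits. The factor $2-p$ is established only on rings, and for $p<1$ divergence is shown in expectation. Optimality is a worst-case statement over networks, attained on rings. We do not know whether the factor $h$ in Theorem IV.2 is necessary, nor whether the factor $\Gamma$ under rule (N), which is $12n^2$ for uniform weights, can be reduced.
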